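# LOCAL COMPLEXITY AND NEARLY OPTIMAL REGULARIZATION LEARNING UNDER CONVEX PRIOR KNOWLEDGE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, the smallest generalization error that can be guaranteed for a given family of networks when the sample distribution is known to lie in a convex class, such as a class of smooth densities. The error is the excess risk over the best network of the same family, and the learner may randomize. We assume that the class has a finite Kullback–Leibler radius $\Gamma$ and that the excess risk is bounded by $R$. We also assume that finitely many networks approximate all risks to any accuracy; their number enters no bound.

We define a complexity $\Phi_n$ from the risks and the divergences between single observations. No learner with $n$ samples has worst-case mean error below $\Phi_n$. A learner that trains on regularized losses attains $O(L\Phi_n)+R/n$ with $O(Ln)$ samples, where $L=\log(2+n^3\Gamma)$. A counting version shows that, up to logarithmic changes in accuracy and sample size and constant changes in the failure probability, the sample complexity is the largest ratio $(\log N)/\rho$. Here $N$ is the fractional number of networks needed to serve all distributions in a ball of radius $\rho$. Convexity and the dependence on $\Gamma$ cannot be removed, and the loss in accuracy is nearly optimal.

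## 1 Introduction

How well a network can generalize depends both on the family from which it is chosen and on what is known about the data. We look for one quantity that accounts for both.

Samples $z$ are drawn independently from an unknown distribution $P$ in a known class $\mathcal P$. A network with parameter $\alpha\in A$ suffers the loss $Q(z,\alpha)$. Its expected risk and its generalization error are

$$I_P(\alpha)=\int Q(z,\alpha)\,dP(z),\qquad r(P,\alpha)=I_P(\alpha)-\inf_{\beta\in A}I_P(\beta).\tag{1}$$

A learner is a possibly randomized map from $n$ samples to a network $\hat\alpha\in A$. The best possible guarantee is

$$\mathcal E_n=\inf_{\hat\alpha}\sup_{P\in\mathcal P}\mathrm E\,r(P,\hat\alpha).\tag{2}$$

Akaho [1] studied this setting for $s$-times differentiable densities in $p$ dimensions. He trained the network on a Parzen estimate, that is, on samples with added noise, and obtained an error of order $n^{-s/(2s+p)}$. He left open how this compares with ordinary training under a common criterion. A full answer requires knowing $\mathcal E_n$ for each family of networks. The available theories stop short of that.

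1. Bounds by VC dimension [19] make no use of smoothness. Covering numbers treat classification with a fixed input distribution [3]. For general losses, learnability is equivalent to the existence of a stable asymptotic risk minimizer [18], which does not give a formula for the error.

2. The bound of [1] uses smoothness, but sees the family only through $\sup_\alpha\int Q(z,\alpha)^2dz$.

3. Local entropy governs density estimation [4, 15]. Over convex classes, a modulus of continuity governs one linear functional [7], and near-optimal estimates of many functionals are known for special sets and norms [13]. These theories measure error by a distance. The error (1) has no triangle inequality, and a good network can often be found without estimating $P$.

4. The closest result is that of Chen, Foster, Han, Qian, Rakhlin and Xu [6], who treat the wider setting of interactive decisions. For convex classes they place the sample complexity, up to logarithms and under regularity conditions, between the *maximum* and the *product* of two quantities. One comes from the decision-estimation coefficient. The other is the logarithm of a fractional covering number of the whole class. The gap can be quadratic.

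We close this gap for learning from independent samples. The covering number must be taken in balls of every radius, and each count must be paired with its own radius. The lower bound is the familiar information argument (see [6, 20]). Our contribution is that this bound can be attained, up to logarithmic factors, under the two assumptions of section 2.

Section 2 defines the complexity. Section 3 gives the main results, theorems 1 and 2, followed by the learning method and the case of smooth densities. The proofs are in the appendices.

## 2 Local complexity of a learning problem

### 2.1 Counting networks in a neighborhood

We write $\mathrm{KL}$ for the Kullback–Leibler divergence and use natural logarithms. Unless stated otherwise, we assume the following.

- **(A1)** $\mathcal P$ is convex, and some $\nu_0\in\mathcal P$ satisfies $\mathrm{KL}(P\|\nu_0)\le\Gamma<\infty$ for all $P\in\mathcal P$.
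- **(A2)** All risks are finite, $r\le R<\infty$, and $A$ is totally bounded for the pseudometric $\sup_{P\in\mathcal P}|I_P(\alpha)-I_P(\beta)|$.

Measurability on $A$ refers to this pseudometric. Both assumptions hold for all distributions on a finite set $\mathcal Z$ with any bounded loss, with $\Gamma=\log|\mathcal Z|$. They also hold for smooth densities (section 3.3).

For $S\subset\mathcal P$, put

$$N(S,\varepsilon)=\inf_\mu\sup_{P\in S}\frac1{\mu\{\alpha:r(P,\alpha)\le\varepsilon\}},\tag{3}$$

where $\mu$ ranges over probability measures on $A$. This is the fractional covering number of [6]; see also [11]. If a list of $M$ networks contains an $\varepsilon$-optimal one for every $P\in S$, then $N(S,\varepsilon)\le M$.

Let $B(\nu,\rho)=\{P\in\mathcal P:\mathrm{KL}(P\|\nu)\le\rho\}$. The *local complexity* is

$$d_\delta(\varepsilon)=\sup_{\nu\in\mathcal P}\ \sup_{\rho>0}\ \frac{\big[\log N(B(\nu,\rho),\varepsilon)-\delta\big]_+}{\rho}.\tag{4}$$

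The numerator is the information needed to choose a good network within the ball. The denominator bounds the information that one sample provides there. The allowance $\delta$ corresponds to the probability of failure.

### 2.2 Free energy

For the mean error we use a soft version of this count. At temperature $\tau>0$, define

$$F_\tau(\mu,P)=-\tau\log\int e^{-r(P,\alpha)/\tau}\mu(d\alpha)=\min_\pi\Big\{\int r(P,\alpha)\,\pi(d\alpha)+\tau\,\mathrm{KL}(\pi\|\mu)\Big\}.\tag{5}$$

The second expression is the Gibbs variational formula. The function $F_\tau$ is convex in $\mu$, and

$$F_\tau(\mu,P)\le\int r\,d\mu,\qquad F_\tau(\mu,P)\le\varepsilon+\tau\log\frac1{\mu\{r\le\varepsilon\}}.\tag{6}$$

For real $n>0$, put

$$\varphi_n(\tau)=\sup_{\nu\in\mathcal P}\inf_\mu\sup_{P\in\mathcal P}\big[F_\tau(\mu,P)-\tau n\,\mathrm{KL}(P\|\nu)\big],\qquad \Phi_n=\sup_{\tau>0}\varphi_n(\tau).\tag{7}$$

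Neither (4) nor (7) involves a learner or a product distribution. In (7), the sample size is only a scalar multiplier.

## 3 Learning algorithm via regularized losses

### 3.1 The optimal generalization error

**Theorem 1** *Assume (A1) and (A2). For all integers $n\ge1$, $K\ge2$ and $L\ge1$,*

$$\Phi_n\le\mathcal E_n,\qquad \mathcal E_{KLn}\le(L+1)\Phi_n+R\sqrt{n\Gamma/K^L}.\tag{8}$$

*In particular, if $L=\lceil\log_2(2+n^3\Gamma)\rceil$, then $\mathcal E_{2Ln}\le(L+1)\Phi_n+R/n$.*

Let $m(\varepsilon,\delta)$ be the smallest sample size at which some learner satisfies $\Pr\{r(P,\hat\alpha)>\varepsilon\}\le\delta$ for all $P\in\mathcal P$.

**Theorem 2** *Assume (A1) and (A2). Let $\varepsilon>0$, $0<\delta<1/13$ and $d=d_\delta(\varepsilon)$. Then*

$$m(\varepsilon,\delta/4)\ge d/2.\tag{9}$$

*If $d<\infty$, put $n=(d+1)\big(2+\delta^{-1}\log(4/\delta)\big)$ and $L=\lceil\log_2(2+n\Gamma/\delta)\rceil$. Then*

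$$m\big((L+1)\varepsilon/\delta,\ 13\delta\big)\le L\lceil2n\rceil.\tag{10}$$

The factors lost in these theorems have no separate dependence on the number of weights, the input dimension or the smoothness. No margin condition is needed, and rates faster than $n^{-1/2}$ are included.

The next result shows how far theorem 1 can be improved. A problem is called finite if the sample space and $A$ are finite.

**Theorem 3**

*(a) For all integers $K,L\ge2$ there is a finite problem satisfying (A1) and (A2), with $\Gamma=\log2$ and $R=L$, such that for $n=2K^{L-1}$,*

$$\Phi_n\le4,\qquad \mathcal E_m\ge L/4\quad\text{for all } m\le Kn/4.$$

*(b) For every $m$ there is a finite problem satisfying all assumptions except convexity, with $\Gamma=\log2$ and $R=1$, such that $\mathcal E_m\ge1/3$ and $\Phi_n\le e^{-n/8}$ for all $n$.*

*(c) For every $n$ there is a finite problem satisfying (A1) and (A2), with $R=1$, such that $\Phi_n\le7n^{-1/3}$ and $\mathcal E_m\ge1/4$ for all $m\le\frac12\lfloor\exp(n^{1/3})\rfloor$.*

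Suppose that $\Gamma$ is bounded and that we allow the sample size to grow by a power of $\log n$. Theorem 1, with $K$ of order $\log n$, then loses a factor $O(\log n/\log\log n)$ in the error. Part (a), with $K$ a fixed power of $L$, shows that this order is necessary. Parts (b) and (c) show that convexity and the dependence on $\Gamma$ cannot be dropped.

### 3.2 A method to attain the bound

The learner keeps weights $q(\alpha)$ on a finite set of networks. It trains them on a regularized loss $g$, which the following lemma supplies.

**Lemma 1** *Let $\tau,n>0$ and $\eta>\varphi_n(\tau)$. Let $A_0$ be a sufficiently fine finite net of $A$. For every positive probability vector $q$ on $A_0$, there are a positive probability vector $\mu$ on $A_0$ and a bounded measurable function $g$ such that*

$$\sum_{\alpha\in A_0}q(\alpha)\,e^{-g(z,\alpha)/(\tau n)}=1\quad\text{for all }z,\tag{11}$$

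$$\int g(z,\alpha)\,dP(z)\le r(P,\alpha)-F_\tau(\mu,P)+\eta\quad\text{for all }P\in\mathcal P,\ \alpha\in A_0.\tag{12}$$

*The pair $(\mu,g)$ can be chosen measurably in $q$, with $\mu\ge cq$ and $e^{-g/(\tau n)}\ge c$ for a constant $c>0$ independent of $q$.*

Condition (11) limits how strongly one sample can favor one network. Condition (12) limits the bias, and it is required only on $\mathcal P$. Parzen smoothing seeks the same balance. Here the smoothing may depend on the network and on the current weights.

Fix $\tau_0>0$, put $\tau_j=K^j\tau_0$, and choose $\eta_j>\varphi_n(\tau_j)$ for $j=0,\dots,L$. Use one net $A_0$ that is fine enough for all these temperatures. By (7), there is a positive vector $\mu^{(0)}$ on $A_0$ with

$$F_{\tau_0}(\mu^{(0)},P)\le\eta_0+\tau_0n\Gamma\quad\text{for all }P\in\mathcal P.\tag{13}$$

To obtain it, take $\nu=\nu_0$, round to the net, and mix in a small multiple of the uniform vector.

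```
1: For j = 1, ..., L do I), II), III):
    I)   Set q = μ^(j-1).
    II)  Repeat ⌈Kn⌉ times:
           i)  Apply lemma 1 to q, with τ_j and η_j. Record μ.
           ii) Take a new sample Z, and multiply each q(α)
               by exp(-g(Z,α)/(τ_j n)).
    III) Let μ^(j) be the average of the vectors recorded in II).
2: Output a network drawn from μ^(L).
```

The temperature rises from stage to stage. At low temperature, a small free energy means only that $\mu$ gives some tiny weight to a good network. At high temperature, it means that a typical network drawn from $\mu$ is good. Each stage multiplies the temperature by $K$ and adds at most $\eta_j$ to the mean free energy.

The duality argument for lemma 1 follows exploration by optimization [10, 14]. Averaging the distributions that share a comparator goes back to Russo and Van Roy [17]. The new step is to control a free energy in (12), where those works control a mean risk. The output of one stage can then serve as the initial weights of the next. The sum over scales resembles chaining [2].

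### 3.3 Smooth densities

Let $s\ge1$ be an integer and $B\ge2$. Let $\mathcal P_s$ be the class of densities on the torus $[0,1)^p$ satisfying $P\le B$ and $|\partial_i^sP|\le B$ for each $i$, with derivatives in the weak sense. As in [1], assume only that

$$\overline D_1=\sup_\alpha\int Q(z,\alpha)^2\,dz<\infty.$$

**Corollary 1** *For $\mathcal P_s$ and every family with $\overline D_1<\infty$, theorems 1 and 2 hold with $\Gamma=\log B$ and $R=2(B\overline D_1)^{1/2}$.*

Indeed, $\mathcal P_s$ is convex and contains the uniform density. The Cauchy–Schwarz inequality gives the value of $R$. Since $\mathcal P_s$ is precompact in $L^2$, the risks of an $L^2$-bounded family are determined, to any accuracy, by their values at finitely many densities. This gives (A2).

Thus, for every such family, the method of section 3.2 is as good in the worst case as any other learner, up to the losses in (8). This includes ordinary training, model selection and training with noise.

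*Example.* Let $\psi_{jk}$ be a periodized, compactly supported, sufficiently regular orthonormal wavelet system, with of order $2^{jp}$ functions at level $j$. For $0<t<p/2$, take

$$Q(z,\alpha)=\sum_j2^{-j(t+p/2)}\sum_k\alpha_{jk}\psi_{jk}(z),\qquad\alpha_{jk}=\pm1.$$

On $B(\nu,\rho)$ we have $\|P-\nu\|_2^2\le4B\rho$. List all signs up to level $J$, and use the signs that are optimal for $\nu$ above it. The best listed network has error $O(2^{-Jt}\min\{\sqrt\rho,2^{-Js}\})$. Hence $N=1$ for $\rho$ below a constant times $\varepsilon^2$, and otherwise

$$\log N(B(\nu,\rho),\varepsilon)=O\big(\min\{(\sqrt\rho/\varepsilon)^{p/t},\ \varepsilon^{-p/(s+t)}\}\big).$$

Conversely, take $2^{-J(s+t)}$ to be a large constant times $\varepsilon$, and consider the densities $1+c2^{-J(s+p/2)}\sum_k\pm\psi_{Jk}$. They lie in a ball of radius $O(2^{-2Js})$. An $\varepsilon$-optimal network must get three quarters of the level-$J$ signs right, so $\log N$ is at least of order $2^{Jp}$. For fixed $\delta$ and small $\varepsilon$, it follows that

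$$d_\delta(\varepsilon)\asymp\varepsilon^{-(2s+p)/(s+t)}.$$

This exponent is known from density estimation under adversarial losses [16]. What matters here is that the supremum in (4) occurs at the intermediate radius $\rho\asymp\varepsilon^{2s/(s+t)}$. Pairing the global count with the smallest radius would give the larger exponent $2+p/(s+t)$.

The next theorem shows that a fixed noise distribution cannot replace the regularized loss of lemma 1.

**Theorem 4** *Fix $s,p,B$ and $V\ge1$. There are constants $c,C>0$ such that, for every large $n$, some family with $\overline D_1\le2$ has the following properties over $\mathcal P_s$.*

*(a) $\mathcal E_n\le C\sqrt{(\log n)/n}$.*

*(b) Let $\kappa$ be any nonrandom symmetric signed measure with mass one and total variation at most $V$. Every minimizer $\hat\alpha$ of $\sum_{i=1}^n\int Q(Z_i+v,\alpha)\,\kappa(dv)$ satisfies*

$$\sup_{P\in\mathcal P_s}\mathrm E\,r(P,\hat\alpha)\ge c\,n^{-s/(2s+p)}.$$

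Part (b) includes training without noise and higher-order kernels at any nonrandom bandwidth. It does not cover bandwidths chosen from the data.

## 4 Concluding remarks

Under (A1) and (A2), the difficulty of learning is determined, up to logarithmic factors, by how many networks are needed near a distribution relative to the size of the neighborhood. The same quantity covers distribution-free learning on finite domains and learning with smooth densities. It therefore gives the common criterion requested in [1].

The method is a statistical construction. It requires knowledge of $\mathcal P$, and we make no claim about its running time. The proof uses $r\ge0$, so it does not cover a learner that competes with a smaller family than the one it outputs. We treat the mean error and the probability of error, rather than the mean square used in [1]. We do not know whether the factor $L$ in the sample size is necessary.

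## Appendix A Existence of the regularized loss

**Proof of lemma 1** Put $\xi=(\eta-\varphi_n(\tau))/4$, and let $A_0$ be a $\xi$-net. Rounding a network to $A_0$ increases $r$, and hence $F_\tau$, by at most $\xi$. By (7), each $\nu\in\mathcal P$ therefore has a probability vector $\mu_\nu$ on $A_0$ with

$$F_\tau(\mu_\nu,P)\le\varphi_n(\tau)+2\xi+\tau n\,\mathrm{KL}(P\|\nu)\quad\text{for all }P\in\mathcal P.\tag{14}$$

Choose $t\in(0,1)$ so that $\tau(n+1)\log\frac1{1-t}\le\xi$.

Let $X$ consist of the pairs $(\mu,w)$ in which $\mu\ge tq$ is a probability vector and $z\mapsto w(\cdot|z)\ge tq$ is a measurable map into probability vectors. We regard $w$ as an element of $L^2(\nu_0;\mathbb R^{A_0})$. Then $X$ is convex and weakly compact. Define

$$\Psi(\mu,w;P,\alpha)=F_\tau(\mu,P)-r(P,\alpha)-\tau n\int\log\frac{w(\alpha|z)}{q(\alpha)}\,dP(z).$$

Every $P\in\mathcal P$ is absolutely continuous with respect to $\nu_0$, so $\Psi$ is well defined. It is convex in $(\mu,w)$ and norm continuous on $X$, by bounded convergence. Hence it is weakly lower semicontinuous.

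Fan's minimax theorem [8] allows a minimum and a supremum to be interchanged for a real function that is convex and lower semicontinuous on a compact convex set, and concave in its other argument. It gives

$$\min_X\sup_{P,\alpha}\Psi=\sup_\Pi\min_X\int\Psi\,d\Pi,\tag{15}$$

where $\Pi$ ranges over finitely supported distributions of $(P,\alpha)$.

Fix $\Pi$. Let $q'$ be the marginal of $\alpha$. For $q'(\alpha)>0$, let $P_\alpha$ be the conditional mean of $P$ given $\alpha$, and put $\nu=\sum_\alpha q'(\alpha)P_\alpha$. By convexity, $P_\alpha$ and $\nu$ belong to $\mathcal P$.

The infimum in (1) cancels in the difference

$$F_\tau(\mu,P)-r(P,\alpha)=-\tau\log\sum_\beta\mu(\beta)\,e^{-(I_P(\beta)-I_P(\alpha))/\tau}.$$

The right side is concave in $P$, and the last term of $\Psi$ is affine in $P$. Jensen's inequality therefore gives

$$\int\Psi\,d\Pi\le\sum_\alpha q'(\alpha)\,\Psi(\mu,w;P_\alpha,\alpha).\tag{16}$$

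Choose

$$\mu=(1-t)\mu_\nu+tq,\qquad w(\alpha|z)=(1-t)\,q'(\alpha)\frac{dP_\alpha}{d\nu}(z)+tq(\alpha),$$

with $w=q$ on the $\nu$-null set where this formula does not define a probability vector. Then $F_\tau(\mu,P)\le F_\tau(\mu_\nu,P)+\tau\log\frac1{1-t}$. Also,

$$\sum_\alpha q'(\alpha)\int\log\frac{w(\alpha|z)}{q(\alpha)}\,dP_\alpha\ge\log(1-t)+\mathrm{KL}(q'\|q)+\sum_\alpha q'(\alpha)\,\mathrm{KL}(P_\alpha\|\nu).$$

Insert these bounds and (14) into (16). The divergences $\mathrm{KL}(P_\alpha\|\nu)$ are finite and cancel. Since $r\ge0$ and $\mathrm{KL}(q'\|q)\ge0$, the result is at most $\varphi_n(\tau)+3\xi$. By (15), one pair $(\mu,w)$ satisfies $\Psi\le\varphi_n(\tau)+3\xi$ for all $P$ and $\alpha$.

For measurability, fix such a pair for each member of a countable dense set of positive vectors. Given $q$, use the pair belonging to the first member $\tilde q$ with $\tilde q\ge e^{-\xi/(\tau n)}q$. Replacing $\tilde q$ by $q$ increases $\Psi$ by at most $\xi$. The function

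$$g(z,\alpha)=-\tau n\log\frac{w(\alpha|z)}{q(\alpha)}$$

now satisfies (11) and (12), and we may take $c=te^{-\xi/(\tau n)}$. Q.E.D.

## Appendix B Proofs of theorems 1 and 2

**Lemma 2** *For real $n>0$ and every $P\in\mathcal P$, the algorithm of section 3.2 satisfies*

$$\mathrm E\,F_{\tau_L}(\mu^{(L)},P)\le\tau_0n\Gamma+\sum_{j=0}^L\eta_j.\tag{17}$$

**Proof of lemma 2** Consider stage $j$, and condition on all earlier stages. Put $T=\lceil Kn\rceil$. Let $q_1=\mu^{(j-1)},q_2,\dots,q_{T+1}$ be the successive weights, and let $\mu_1,\dots,\mu_T$ be the recorded vectors. By (11), each $q_i$ is a probability vector. By the last assertion of lemma 1, all logarithms below are bounded.

The sample used at step $i$ is independent of the past. Hence (12) gives, for each $\alpha$,

$$\mathrm E\,F_{\tau_j}(\mu_i,P)\le r(P,\alpha)+\eta_j+\tau_jn\,\mathrm E\log\frac{q_{i+1}(\alpha)}{q_i(\alpha)}.$$

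Average over $i$, and over $\alpha$ drawn from any distribution $\pi$ fixed before the stage. The logarithms telescope, and

$$\sum_\alpha\pi(\alpha)\log\frac{q_{T+1}(\alpha)}{q_1(\alpha)}=\mathrm{KL}(\pi\|q_1)-\mathrm{KL}(\pi\|q_{T+1})\le\mathrm{KL}(\pi\|q_1).$$

Since $F_{\tau_j}$ is convex in $\mu$ and $\tau_jn/T\le\tau_{j-1}$, we obtain

$$\mathrm E\,F_{\tau_j}(\mu^{(j)},P)\le\eta_j+\int r\,d\pi+\tau_{j-1}\mathrm{KL}(\pi\|\mu^{(j-1)}).$$

The minimizer $\pi$ in (5) for $F_{\tau_{j-1}}(\mu^{(j-1)},P)$ depends only on $P$ and the earlier stages, so we may use it. The right side becomes $\eta_j+F_{\tau_{j-1}}(\mu^{(j-1)},P)$. Remove the conditioning, iterate over $j$, and apply (13). Q.E.D.

**Proof of theorem 1** Take a learner with $n$ samples, and let $\pi_P$ be the distribution of its output under $P$. Data processing gives

$$\mathrm{KL}(\pi_P\|\pi_\nu)\le n\,\mathrm{KL}(P\|\nu).\tag{18}$$

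By (5),

$$F_\tau(\pi_\nu,P)-\tau n\,\mathrm{KL}(P\|\nu)\le\int r(P,\alpha)\,\pi_P(d\alpha).$$

Choosing $\mu=\pi_\nu$ in (7) proves $\Phi_n\le\mathcal E_n$.

For the upper bound, $0\le r\le R$ and Hoeffding's lemma give

$$\int r\,d\mu\le F_\tau(\mu,P)+\frac{R^2}{8\tau}.$$

Apply lemma 2 and let each $\eta_j$ decrease to $\Phi_n$. We obtain

$$\mathcal E_{KLn}\le(L+1)\Phi_n+\tau_0n\Gamma+\frac{R^2}{8K^L\tau_0}.$$

The infimum of the last two terms over $\tau_0$ is $R\sqrt{n\Gamma/(2K^L)}$. Q.E.D.

**Proof of theorem 2** Write $G_P=\{\alpha:r(P,\alpha)\le\varepsilon\}$.

*Lower bound.* Suppose a learner with $m$ samples has $\pi_P(G_P)\ge\sigma=1-\delta/4$ for all $P$. Let $P\in B(\nu,\rho)$ and put $x=-\log\pi_\nu(G_P)$. Suppose $x>\delta$, so that $e^{-x}<\sigma$. By (18) and data processing,

$$m\rho\ge h(x):=\mathrm{KL}\big(\mathrm{Bernoulli}(\sigma)\,\|\,\mathrm{Bernoulli}(e^{-x})\big).$$

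We have $h(\delta)\ge0$. For $x\ge\delta$,

$$h'(x)=\sigma-\frac{1-\sigma}{e^x-1}\ge\frac12.$$

Thus $x\le\delta+2m\rho$ in all cases. It follows that $\log N(B(\nu,\rho),\varepsilon)\le\delta+2m\rho$, which proves (9).

*Upper bound.* Fix $\nu$ and put $\rho_j=2^j\delta/(d+1)$ for $j\ge0$. By (4), there is a distribution $\mu_j$ with

$$-\log\mu_j(G_P)\le\delta+2^j\delta\quad\text{for all }P\in B(\nu,\rho_j).$$

Let

$$\mu=e^{-\delta}\mu_0+(1-e^{-\delta})\sum_{j\ge1}2^{-j}\mu_j,\qquad y=(d+1)\,\mathrm{KL}(P\|\nu).$$

If $y\le\delta$, then $-\log\mu(G_P)\le3\delta$. If $2^{j-1}\delta<y\le2^j\delta$ with $j\ge1$, then $1-e^{-\delta}\ge\delta/2$ gives

$$-\log\mu(G_P)\le\delta+2^j\delta+\log\frac{2^{j+1}}\delta\le\delta+2y+\frac y\delta\log\frac4\delta.$$

In both cases $-\log\mu(G_P)\le3\delta+n\,\mathrm{KL}(P\|\nu)$, with $n$ as in the theorem. By (6),

$$\varphi_n(\tau)\le\varepsilon+3\delta\tau.$$

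Run the algorithm with $K=2$ and $\tau_L=(L+1)\varepsilon/\delta$. The choice of $L$ ensures that $\tau_0n\Gamma\le\delta\tau_L$. Moreover,

$$\sum_{j=0}^L(\varepsilon+3\delta\tau_j)\le7\delta\tau_L.$$

With suitable $\eta_j$, lemma 2 gives $\mathrm E\,F_{\tau_L}(\mu^{(L)},P)\le8.1\,\delta\tau_L$. Finally,

$$(1-e^{-1})\Pr\{r>\tau_L\}\le\mathrm E\big[1-e^{-F_{\tau_L}(\mu^{(L)},P)/\tau_L}\big]\le8.1\,\delta.$$

The failure probability is therefore at most $13\delta$. Q.E.D.

## Appendix C Proofs of theorems 3 and 4

**Proof of theorem 3(a)** Divide $M=\sum_{j=1}^LK^j$ points into blocks of sizes $K,\dots,K^L$. For $\theta\in[-1,1]^M$, let

$$P_\theta(i,y)=\frac{1+y\theta_i}{2M},\qquad y=\pm1.$$

For $\alpha\in\{\pm1\}^M$ and $i$ in block $j$, put $Q((i,y),\alpha)=MK^{-j}\mathbf 1\{y\ne\alpha_i\}$. A wrong sign at $i$ then contributes $K^{-j}|\theta_i|$ to $r$.

Draw $\theta$ uniformly from $\{\pm1\}^M$. With $m\le M/2$ samples, each point is unseen with probability at least $1/2$. Its sign is then wrong with probability $1/2$. Hence $\mathcal E_m\ge L/4$, and this applies to all $m\le Kn/4=K^L/2$.

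Now fix $\nu=P_{\theta'}$ and $\tau$. Choose the integer $J$ with $\tau K^J\le1<\tau K^{J+1}$. Let $\mu$ use uniform signs on the blocks $j\le J$ and the signs of $\theta'$ on the other blocks. Put $x=\|\theta-\theta'\|_2$.

In (6), selecting the correct signs on the first group costs at most $2\tau K^J\log2\le2$. Block $J+1$ contributes at most 1 to the error. By the Cauchy–Schwarz inequality, the remaining blocks contribute at most

$$x\Big(\sum_{j\ge J+2}K^{-j}\Big)^{1/2}\le x\sqrt{2\tau/K}.$$

Pinsker's inequality at each point gives $\mathrm{KL}(P_\theta\|\nu)\ge x^2/(2M)$. Therefore

$$\varphi_n(\tau)\le3+\sup_x\Big(x\sqrt{2\tau/K}-\frac{\tau nx^2}{2M}\Big)=3+\frac M{Kn}\le4.$$

Q.E.D.

**Proof of theorem 3(b)** Take the sample space $\{1,\dots,M\}\cup\{+,-\}$ with $M$ even. The class contains two types of distribution.

- $P^+$ spreads mass $1-1/M$ uniformly over $\{1,\dots,M\}$. It gives masses $2/(3M)$ and $1/(3M)$ to $+$ and $-$.
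- For each subset $S$ of size $M/2$, $P^S$ spreads mass $1-1/M$ uniformly over $S$ and exchanges the two small masses.

Let $Q(z,\alpha)=3M\,\mathbf 1\{z=-\alpha\}$ for $\alpha\in\{+,-\}$. The two types have opposite optimal networks, and the wrong network has error 1. Also $\mathrm{KL}(P^S\|P^+)\le\log2$.

By Pinsker's inequality, distributions of different types have divergence at least $1/8$ in either direction. Given $\nu$, let $\mu$ put mass $e^{-n/8}$ on the network that is wrong for $\nu$. The first bound in (6) treats $P$ of the same type as $\nu$, and the second treats the other type. Hence $\Phi_n\le e^{-n/8}$.

Fix $m$ and let $M\to\infty$. With probability tending to one, the samples are distinct points of $\{1,\dots,M\}$. Conditionally on this event, they have the same law under $P^+$ as under $P^S$ with $S$ uniformly random. Thus $\mathcal E_m\ge1/2-o(1)$. Q.E.D.

**Proof of theorem 3(c)** We use two published facts.

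- For every $D\ge2$ there is a finite $D$-partite graph with no induced 4-cycle that carries a nonempty family $\mathcal C$ of $D$-cliques with the following property. For each member of $\mathcal C$ and each part, another member differs from it in exactly that part. This is the construction of Januszkiewicz and Świątkowski [12], in the form used in [5].
- A graph with $v\ge1$ vertices and no induced 4-cycle has at most $\binom v2+1\le v^2$ maximal cliques [9].

Take $D=\lfloor\exp(n^{1/3})\rfloor$. Let $\mathcal P$ contain all distributions on the vertices, let $A$ be the set of cliques, and put $Q(z,\alpha)=\mathbf 1\{z\notin\alpha\}$.

Let $P$ be uniform on a uniformly random member of $\mathcal C$, so that the optimal risk is zero. With $m\le D/2$ samples, each part is unseen with probability at least $1/2$. Given all the other vertices of the member, its vertex in that part is uniform over at least two choices. A clique contains at most one of them. Hence $\mathcal E_m\ge1/4$.

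To bound $\Phi_n$, fix $\nu$ and write $y=\mathrm{KL}(P\|\nu)$. A network that is optimal for $\nu$ has error at most $\sqrt{2y}$ under $P$. Thus $\varphi_n(\tau)\le1/(2\tau n)$, which suffices for $\tau\ge n^{-2/3}$.

For smaller $\tau$, put $u=1/(\tau n)+\tau^{-1/2}$. Let $U$ consist of the vertices of $\nu$-mass at least $e^{-u}/D$. Let $\mu$ be uniform on the maximal cliques of the subgraph on $U$, using the empty clique if $U$ is empty. There are at most $(De^u)^2$ of them.

If $\alpha$ is optimal for $P$, one of these cliques contains $\alpha\cap U$ and has error at most $P(\alpha\setminus U)$. Since $\nu(\alpha\setminus U)\le e^{-u}$, the variational formula for KL gives $uP(\alpha\setminus U)\le y+\log2$. By (6),

$$F_\tau(\mu,P)\le\frac{y+1}u+2\tau(u+\log D)\le\tau ny+3\sqrt\tau+\frac2n+2\tau\log D\le\tau ny+7n^{-1/3}.$$

Q.E.D.

**Proof of theorem 4** Let $\ell=\lceil C_0n^{1/(2s+p)}\rceil$, with $C_0$ a large constant, and put $M=\ell^p$. For $k\in\{\ell,\dots,2\ell-1\}^p$, let $e_k(z)=\sqrt2\cos(2\pi k\cdot z)$. These functions are orthonormal and have mean zero. Put

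$$a=B(4\pi\ell)^{-s}/\sqrt2,\qquad b=2^{-s-2}.$$

The family consists of

$$Q_0=0,\qquad Q_k=\frac a2-e_k,\qquad Q_u=\frac a2-b\sum_ku_ke_k\quad(\|u\|_2=1).$$

For large $n$, we have $\overline D_1\le2$, and every density $1+ae_k$ belongs to $\mathcal P_s$.

Put $\theta_k=\int e_k\,dP$. For $P\in\mathcal P_s$, Parseval's identity gives $\|\theta\|_2\le B(2\pi\ell)^{-s}=2^{s+1/2}a$. Every $Q_u$ therefore has positive risk and is never optimal. Empirical risk minimization over the remaining $M+1$ bounded losses proves (a).

For (b), let $\hat\theta_k$ be the sample mean of $e_k$. Convolution with $\kappa$ multiplies $e_k$ by a real number $\lambda_k$ with $|\lambda_k|\le V$. By Hoeffding's inequality, $\max_k|\hat\theta_k-\theta_k|=o(a)$ with probability tending to one.

Suppose first that $\lambda_k\le1/4$ for some $k$, and take $P=1+ae_k$. With probability tending to one, $\lambda_l\hat\theta_l<a/2$ for all $l$. Every $Q_l$ then has positive smoothed risk and is not selected. The selected network has true risk at least zero, while $Q_k$ has risk $-a/2$.

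Otherwise all $\lambda_k>1/4$. Take $P$ uniform. Expanding the square shows that $n\|\hat\theta\|_2^2$ has mean $M$ and variance at most $2M+4M^2/n$. With probability tending to one, some $Q_u$ therefore has smoothed risk at most

$$\frac a2-\frac b4\sqrt{\frac M{2n}},$$

which is negative if $C_0$ is large enough. Then $Q_0$ is not selected, and every other network has error $a/2$.

In both cases the mean error is at least $a/4$ for large $n$. Since $a\asymp n^{-s/(2s+p)}$, this proves (b). Q.E.D.
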